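# On Loss-Aware Strategies for Spectral Model Sharding: An Unbiased Rank-$n$ Shard Can Avoid Nearly $n^2/2$ Directions of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral model sharding sends each federated client a random rank-$n$ substitute for a weight matrix. Known optimal strategies minimize a Frobenius error, possibly after rescaling rows and columns. We study the increase of the loss itself. For any convex quadratic loss whose Hessian is known to the server, we give a polynomial-time unbiased strategy with expected excess loss $O_\delta\big(n^{-1}\sum_{j\ge d}h_j\big)$, for every $1\le d\le(1-\delta)n(n+3)/2$. Here $h_j$ are the Hessian eigenvalues in coordinates scaled by the weights. For every such spectrum, some Hessian forces every unbiased strategy to pay $\Omega\big(n^{-1}\sum_{j>n(n+3)/2}h_j\big)$. In contrast, sampling singular terms can remove only $n$ eigenvalues in the worst case, whatever the joint distribution. The main tool is a new random map into $n$ dimensions. It preserves nearly $n^2/2$ prescribed quadratic measurements exactly, and it has the variance and Johnson–Lindenstrauss guarantees of a Gaussian map up to constants. We also prove an existence result for twice continuously differentiable losses.

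## 1 Introduction

Clients in federated learning are often too weak to hold the global model. Spectral sharding gives each of them a low-rank version of every layer, assembled from terms of its singular value decomposition (SVD) [2, 3].

Korzhenkov and Louizos [1] derived sampling rules for these terms by minimizing the expected squared Frobenius error. That criterion treats all directions in weight space alike, and it depends only on the marginal inclusion probabilities. They left open whether the joint distribution matters and whether knowledge of the data can improve the shards.

Both questions concern the loss. The gradient term vanishes in expectation for an unbiased shard, so to second order the expected increase of the loss is the variance of the shard weighted by the Hessian. Hessians of neural networks have very uneven spectra [19]. We therefore ask how much of the spectrum a rank-$n$ shard can avoid.

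In this work, we show that the answer is about $n^2/2$ eigenvalues, and that avoiding them costs only a constant factor in the other directions. Put $D_n=n(n+3)/2$. For a known positive semidefinite Hessian with scaled spectrum $h_1\ge h_2\ge\dots$, the best weighted variance, in the worst case over the eigenvectors, lies between

$$\frac{2}{3n}\sum_{j>D_n}h_j\qquad\text{and}\qquad\frac{C_\delta}{n}\sum_{j\ge d}h_j,\qquad 1\le d\le(1-\delta)D_n .$$

For example, let $h_j=j^{-\alpha}$ with $\alpha>1$, in a layer of rank at least $2n$. The optimal worst-case rate is then $n^{1-2\alpha}$. Every unbiased rule that samples and reweights SVD terms has worst-case rate at least $n^{1-\alpha}$, even if it knows the Hessian.

Our strategy sends random mixtures of the singular vectors, chosen so that the error is orthogonal to the leading Hessian eigenvectors. Classical rank reduction shows that such mixtures exist. The difficulty is to control their variance in all remaining directions, independently of the width. We do this with a process that removes one dimension at a time.

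## 2 Related Works

**Unbiased low-rank approximation.** ATOMO [4] samples singular terms under a budget on the expected rank. Benzing et al. [5] found the least Frobenius error among all unbiased rank-$n$ estimators. Barnes et al. [6] showed that sampling singular terms, with the probabilities also obtained in [1], attains it. Recent works treat errors weighted by input or gradient second moments [7, 8], and second-moment bounds in a fixed quadratic metric [9]. These weights act on the rows or columns of the error. A Hessian can be an arbitrary quadratic form in its entries. Mixing factors at random without regard to the loss is also known, for example from [10].

**Balanced sampling.** The cube method [11] rounds a vector by a martingale that preserves linear constraints. Bansal [12] and Harshaw et al. [13] combine balance with control of the covariance. DiscQuant [14] applies related rounding to the quantization of networks. We take from these works the goal of combining balance and covariance control, and the use of a constrained martingale. Our constraint is on rank, which requires a different step and analysis.

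**Rank reduction.** Barvinok [15] and Pataki [16] showed that a feasible semidefinite system with at most $D_n$ equations has a solution of rank at most $n$. This type of dimension count has been applied to low-rank fine-tuning [20]. It does not provide the variance bounds that we need. Random projections [17, 18] approximate many measurements, but do not preserve prescribed ones exactly. Theorem 3.2 provides both guarantees in one unbiased distribution. We do not know of an earlier result that does so.

## 3 Method

### 3.1 Preliminaries

Let $W=\sum_{i=1}^N\lambda_iu_iv_i^T$ be a real matrix with singular values $\lambda_1\ge\dots\ge\lambda_N>0$. As in [1], let $U$ and $V$ have columns $\sqrt{\lambda_i}u_i$ and $\sqrt{\lambda_i}v_i$, so that $W=UV^T$.

Fix $1\le n<N$. A *shard* is a random matrix $\hat W$ with

$$\mathbb E\hat W=W,\qquad \operatorname{rank}\hat W\le n\quad\text{almost surely}.$$

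A *sub-sampling shard* has the form $U\operatorname{diag}(y)V^T$, where the random vector $y$ has at most $n$ nonzero entries. This covers the Unbiased strategy of [1] with any joint distribution. That strategy has Frobenius discrepancy $\mathbb E\|\hat W-W\|_F^2$ equal to

$$F_n=\sum_i\lambda_i^2(\pi_i^{-1}-1),\qquad \pi_i=\min(1,\lambda_i/\tau_n),$$

where $\tau_n$ is determined by $\sum_i\pi_i=n$.

All matrix spaces carry the Frobenius inner product. For a positive semidefinite operator $H$ on weight matrices, define the *weighted discrepancy*

$$\mathcal L_H(\hat W)=\mathbb E\langle\hat W-W,\,H(\hat W-W)\rangle .$$

If $f$ is quadratic with Hessian $H$, then $\mathbb Ef(\hat W)-f(W)=\mathcal L_H(\hat W)/2$. If $H$ is the second moment of the gradient of a network's scalar output, then $\mathcal L_H$ is the mean squared change in the output of the linearized network. Cross terms vanish when layers are sharded independently, so we treat one layer at a time.

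Write $\mathbb S^N$ for the symmetric $N\times N$ matrices. The *scaled Hessian* $\tilde H$ is the quadratic form

$$S\longmapsto\langle USV^T,\,H(USV^T)\rangle\qquad\text{on }\mathbb S^N .$$

Its eigenvalues $h_1\ge\dots\ge h_{N(N+1)/2}\ge0$ form the *scaled spectrum*. We set $h_j=0$ for larger $j$.

### 3.2 Optimal Weighted Discrepancy

We aim to minimize $\mathcal L_H$ over all shards. Recall that $D_n=n(n+3)/2$.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds for all $W$ and $1\le n<N$.*

*(i) For every $H\succeq0$ and every integer $1\le d\le(1-\delta)D_n$, there is a shard with*

$$\mathcal L_H(\hat W)\le\frac{C_\delta}{n}\sum_{j\ge d}h_j .$$

*Given $H$, it can be sampled in expected polynomial time in real arithmetic.*

*(ii) For every nonincreasing nonnegative sequence $(h_j)_{j\le N(N+1)/2}$, there is an $H\succeq0$ with this scaled spectrum such that every shard satisfies*

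$$\mathcal L_H(\hat W)\ge\frac{2}{3n}\sum_{j>D_n}h_j .$$

*Proof.* See Appendices B.1 and B.2. ∎

The constants do not depend on the width or on the singular values. The two cut-offs differ by the factor $1-\delta$. The bounds therefore match up to a constant whenever the two tails are comparable, as they are for $h_j=j^{-\alpha}$ with $\alpha>1$ and $N\ge2n$.

### 3.3 Joint Distribution and Sampling

The shard in Theorem 3.1 is $\hat W=(UG)(VG)^T$ for a random $G\in\mathbb R^{N\times n}$. The client receives $UG$ and $VG$, which have the same sizes as the factors in [1]. We call this the *Balanced* strategy. The matrix $G$ is supplied by the next theorem.

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $1\le n<N$. Let $\mathcal S\subset\mathbb S^N$ be a subspace that contains $I_N$ and has dimension $d\le(1-\delta)D_n$. Algorithm 1 returns $G\in\mathbb R^{N\times n}$ such that $Y=GG^T$ has the following properties, with $C_\delta,c_\delta>0$ depending only on $\delta$.*

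*(a) $\mathbb EY=I_N$.*

*(b) Almost surely, $\langle S,Y\rangle=\operatorname{tr}S$ for all $S\in\mathcal S$.*

*(c) For every $A\in\mathbb S^N$,*

$$\operatorname{Var}\langle A,Y\rangle\le\frac{C_\delta}{n}\min_{S\in\mathcal S}\|A-S\|_F^2 .$$

*(d) For every $A\succeq0$ and $\varepsilon\in(0,1]$,*

$$\Pr\big(|\langle A,Y\rangle-\operatorname{tr}A|>\varepsilon\operatorname{tr}A\big)\le C_\delta e^{-c_\delta\varepsilon^2n}.$$

*Proof.* See Appendix A. ∎

> **Algorithm 1: Mixing matrix for the Balanced strategy**
>
> Set $G=I_N$. For $k=N,N-1,\dots,n+1$:
>
> 1. Let $\mathcal T\subset\mathbb S^k$ be spanned by $I_k$ and the matrices $G^TSG$, $S\in\mathcal S$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal T^\perp$.
> 2. Draw a uniform unit vector $x\in\mathbb R^k$. Set $B=\mathcal P(xx^T)$, and let $\mu\in[0,1]$ be the largest eigenvalue of $B$.
> 3. Accept $x$ with probability $\mu$. Otherwise return to step 2.
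> 4. Factor $I_k-B/\mu=RR^T$ with $R\in\mathbb R^{k\times(k-1)}$, and set $G\leftarrow GR$.
>
> Return $G$.

The projection preserves the constraints, and the step length $1/\mu$ removes a dimension. Acceptance with probability $\mu$ cancels the bias that this random step length would cause. For fixed $\delta$, the expected cost is $O(dN^4+d^2N^3)$, counting eigendecompositions as cubic. All of this work is done on the server.

A distribution with only (a) and (b) can be obtained from [15, 16] by decomposing $I_N$ into extreme points. The new content is that (c) and (d) hold at the same time.

The slack $\delta$ cannot be removed. Take $N=n+1$, $A=\operatorname{diag}(1,-1,0,\dots,0)$ and $\mathcal S=A^\perp$, which has dimension $D_n$. Then (b) and the rank bound force $Y=I\pm A$, and (a) gives $\operatorname{Var}\langle A,Y\rangle=2\|A\|_F^2$.

Keeping the leading singular terms unchanged gives a bound in terms of the unscaled Hessian, together with a Frobenius guarantee.

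**Corollary 3.3.** *Let $2\le n<N$, $t=\lfloor n/2\rfloor$, $d=\lceil n^2/16\rceil$ and $T=\sum_{i>t}\lambda_i$. Let $\eta_1\ge\eta_2\ge\dots$ be the eigenvalues of $H\succeq0$. For an absolute constant $C$, a single shard satisfies both*

$$\mathcal L_H(\hat W)\le\frac Cn\min\Big\{\eta_dT^2,\ \lambda_{t+1}^2\sum_{j\ge d}\eta_j\Big\}
\qquad\text{and}\qquad
\mathbb E\|\hat W-W\|_F^2\le CF_t .$$

*Proof.* See Appendix B.3. ∎

### 3.4 Non-Quadratic Losses

Order $n^2$ eigenvalues can also be avoided when the Hessian varies and the loss is not convex. Here we prove existence only, using the dimension count of [15, 16].

**Theorem 3.4.** *Let $W_1,\dots,W_L$ have ranks greater than $n$, and let $1\le m\le n$. Write $\tau_m^{(l)}$ and $F_m^{(l)}$ for the quantities of Section 3.1 for $W_l$ and budget $m$. Let $f$ be $C^2$ on a neighbourhood of*

$$\{(X_1,\dots,X_L):\ \|X_l-W_l\|_2\le\tau_m^{(l)}\text{ for all }l\}.$$

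*Suppose that, throughout this set, the $D_{n-m+1}$-th largest eigenvalue of the Hessian with respect to layer $l$ is at most $\eta^{(l)}\ge0$. Then there are jointly distributed shards of rank at most $n$ with $\mathbb E\|\hat W_l-W_l\|_F^2\le F_m^{(l)}$ and*

$$\mathbb Ef(\hat W_1,\dots,\hat W_L)\le f(W_1,\dots,W_L)+\frac12\sum_l\eta^{(l)}F_m^{(l)} .$$

*Proof.* See Appendix C. ∎

The usual smoothness bound multiplies the Frobenius discrepancy by the largest Hessian eigenvalue. With $m\approx n/2$, Theorem 3.4 uses the eigenvalue of index about $n^2/8$.

## 4 Comparison of Strategies

### 4.1 Main Results

The Balanced strategy uses the Hessian and mixes singular vectors. Both are necessary.

**Theorem 4.1.** *Fix $W$, $1\le n<N$ and a scaled spectrum $(h_j)$. In each statement below, $H\succeq0$ has this scaled spectrum.*

*(i) For some $H$, every sub-sampling shard has $\mathcal L_H\ge\frac1n\big(\sum_{j=n+1}^N\sqrt{h_j}\big)^2$.*

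*(ii) If $N\ge2n$, then for every shard there is an $H$ with $\mathcal L_H\ge\frac2{3n}\sum_{j\ge1}h_j$.*

*(iii) For the $H$ of Theorem 3.1(ii), every matrix $X$ of rank at most $n$ satisfies*

$$\langle X-W,H(X-W)\rangle\ge\sum_{m=n+1}^Nh_{m(m+1)/2}.$$

*Proof.* See Appendix B.4. ∎

**Table 1.** Worst-case weighted discrepancy for $h_j=j^{-\alpha}$, $\alpha>1$ and $N\ge2n$. Constants depend only on $\alpha$.

| Strategy | Weighted discrepancy |
|---|---|
| Any shard chosen without knowing $H$ | $\Omega(n^{-1})$ |
| Any sub-sampling shard, knowing $H$ | $\Omega(n^{1-\alpha})$, and unbounded in $N$ if $\alpha\le2$ |
| Balanced | $O(n^{1-2\alpha})$ |
| Any rank-$n$ approximation, even a biased one | $\Omega(n^{1-2\alpha})$ |

For these spectra, unbiasedness costs only a constant factor in the worst case.

### 4.2 Discussion

**Optimality for a given Hessian.** Our lower bounds take the worst case over eigenvectors. Optimality for each individual $H$ is computationally hard. Let $n=1$, let $W$ be symmetric with unit diagonal, and let $\langle\Delta,H\Delta\rangle=\|\Delta-\Delta^T\|_F^2+\sum_i\Delta_{ii}^2$. A shard with $\mathcal L_H=0$ exists exactly when $W$ is a convex combination of matrices $xx^T$ with entries $x_i=\pm1$. Deciding this is NP-complete [21].

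**Approximate knowledge of the Hessian.** Exact eigenvectors are not needed. Any $\mathcal S$ allowed in Theorem 3.2 gives an unbiased shard. Its weighted discrepancy is at most $C_\delta/n$ times the trace of $\tilde H$ on $\mathcal S^\perp$, by (7). The server may therefore build $\mathcal S$ from proxy data and pay only for the curvature that it misses.

**Dimension reduction with exact constraints.** Let $Q\succeq0$, let $S_1,\dots,S_p$ be symmetric, and let $A_1,\dots,A_q\succeq0$. Apply Theorem 3.2 to the span of $I$ and the matrices $Q^{1/2}S_iQ^{1/2}$, and put $Q'=Q^{1/2}YQ^{1/2}$. For $\varepsilon\in(0,1]$, a union bound gives a matrix $Q'\succeq0$ of rank

$$O\big(\sqrt p+\varepsilon^{-2}\log 2q\big)$$

that preserves each $\langle S_i,Q\rangle$ exactly and each $\langle A_i,Q\rangle$ within a factor $1\pm\varepsilon$. In particular, a Johnson–Lindenstrauss embedding can keep $p$ chosen distances exact using $O(\sqrt p)$ additional dimensions, up to the constant in the usual bound.

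## 5 Conclusion

For a known convex quadratic loss, an unbiased rank-$n$ shard can avoid nearly $n^2/2$ leading directions of curvature while keeping Gaussian-order variance in the others. This count is optimal in the worst case, and sampling singular terms does not achieve it.

The guarantees concern the sub-model at the start of a communication round. We have not analyzed local training or run experiments. Because the columns are mixed, the term-by-term aggregation of [1] would have to be replaced, for example by averaging the changes in the product matrices. That analysis and a cheaper sampler remain open.

## A Analysis of the Sampling Algorithm

In this appendix, $C$ and $c$ are positive constants that depend only on $\delta$ and may change between lines.

### A.1 One Step

Fix $n<k\le N$ and condition on the current $G\in\mathbb R^{N\times k}$. The subscript $0$ on $\mathbb E$ and $\Pr$ refers to a uniform unit vector $x$. The subscript $1$ refers to the accepted vector. For $S,S'\in\mathbb S^k$, the fourth moments of the sphere give

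$$\mathbb E_0(x^TSx)(x^TS'x)=\frac{\operatorname{tr}S\operatorname{tr}S'+2\langle S,S'\rangle}{k(k+2)} .\tag{1}$$

Since $\mathcal P$ is an orthogonal projection,

$$\|B\|_F^2=x^TBx\le\mu\le\|B\|_F\le1 .\tag{2}$$

The space $\mathcal T^\perp$ consists of traceless matrices. Its dimension is at least

$$k(k+1)/2-1-d=D_{k-1}-d\ge\delta D_{k-1}.$$

Summing (1) over an orthonormal basis of this space gives

$$\mathbb E_0\mu\ge\mathbb E_0\|B\|_F^2\ge\frac{2\delta D_{k-1}}{k(k+2)}=\delta\,\frac{k-1}k\ge\frac\delta2 .\tag{3}$$

Thus a step needs at most $2/\delta$ trials on average, and

$$\mathbb E_1\varphi=\mathbb E_0[\mu\varphi]/\mathbb E_0\mu .\tag{4}$$

If $\mu=0$, then $B=0$ and $x$ is never accepted. We read all quotients by $\mu$ as zero in that case.

**Proof of (a) and (b).** The matrix $M=I_k-B/\mu$ is positive semidefinite and singular, so step 4 is well defined. It replaces $GG^T$ by $GMG^T$. Since $\mathbb E_0B=\mathcal P(I_k/k)=0$, equation (4) gives $\mathbb E_1M=I_k$. Hence $GG^T$ is a martingale that starts at $I_N$.

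For $S\in\mathcal S$ we have $\langle G^TSG,B\rangle=0$, so $\langle S,GG^T\rangle$ never changes. In particular $\operatorname{tr}GG^T=N$, so the martingale is bounded. ∎

The next lemma shows that long steps are rare.

**Lemma A.1.** *The event $\mathcal B=\{\|B\|_F^2<\delta/8\}$ satisfies $\Pr_0(\mathcal B)\le Ce^{-ck}$.*

*Proof.* The function $\varphi(x)=\|\mathcal P(xx^T)\|_F$ is $2$-Lipschitz on the sphere. Concentration on the sphere [22, Theorem 5.1.4] gives

$$\Pr\nolimits_0(|\varphi-\mathbb E_0\varphi|>s)\le2e^{-cks^2}.$$

Its variance is therefore $O(1/k)$. By (3), $\mathbb E_0\varphi\ge\frac34\sqrt{\delta/2}$ once $k\ge C$. On $\mathcal B$ we have $\varphi<\frac12\sqrt{\delta/2}$, which proves the claim for these $k$. Increasing $C$ covers the remaining $k$. ∎

The following estimate makes the final bound independent of $N$. Its right-hand side has a bounded sum over $k>n$, because $d\le2n^2$.

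**Lemma A.2.** *For traceless $A\in\mathbb S^k$,*

$$\mathbb E_0|\operatorname{tr}(ABAB)|\le\frac{15\sqrt d}{k^2}\|A\|_F^2 .$$

*Proof.* Assume $\|A\|_F=1$. Let $S_1,\dots,S_r$, with $r\le d$, be an orthonormal basis of the traceless matrices in $\mathcal T$. Put

$$K=\sum_l(x^TS_lx)S_l,\qquad K'=K+I_k/k .$$

Then $B=xx^T-K'$, and

$$\operatorname{tr}(ABAB)=(x^TAx)^2-2x^TAK'Ax+\operatorname{tr}(AK'AK').$$

By (1), the first term has mean at most $2/k^2$.

For the second term, we have $\mathbb E_0\|Ax\|^2=1/k$. Equation (1) also gives $\mathbb E_0\|Ax\|^4\le3/k^2$ and $\mathbb E_0\|K\|_F^2\le2d/k^2$. By Cauchy–Schwarz,

$$\mathbb E_0|x^TAK'Ax|\le\mathbb E_0\big[\|Ax\|^2(1/k+\|K\|_F)\big]\le\frac{1+\sqrt{6d}}{k^2}.$$

For the third term, work in an eigenbasis of $A$, with eigenvalues $a_i$. Define the positive semidefinite form

$$q(S)=\sum_{i,j}|a_ia_j|S_{ij}^2 .$$

It satisfies $|\operatorname{tr}(ASAS)|\le q(S)$. Its eigenvalues on $\mathbb S^k$ are $|a_ia_j|$ for $i\le j$, so its Hilbert–Schmidt norm is at most $1$. Consequently $\sum_lq(S_l)\le\sqrt d$. The coefficients $x^TS_lx$ are centred and, by (1), uncorrelated with variance at most $2/k^2$. Hence

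$$\mathbb E_0q(K')\le2q(I_k/k)+2\mathbb E_0q(K)\le\frac{2+4\sqrt d}{k^2}.$$

The three contributions total at most $(6+9\sqrt d)/k^2\le15\sqrt d/k^2$. ∎

### A.2 Variance

**Proof of (c).** By (b), we may replace $A$ by its projection onto $\mathcal S^\perp$. Since $I_N\in\mathcal S$, we then have $\operatorname{tr}A=0$.

Let $G_k$ be the value of $G$ when it has $k$ columns. Put

$$A_k=G_k^TAG_k,\qquad z_k=\operatorname{tr}A_k,\qquad b_k=\|A_k\|_F^2 .$$

The sequence $z_N,\dots,z_n$ is a martingale, with $z_N=0$ and $z_n=\langle A,Y\rangle$.

*Increments of $z_k$.* We have

$$z_{k-1}-z_k=-\langle A_k,B\rangle/\mu,\qquad \langle A_k,B\rangle=x^T\mathcal P(A_k)x .$$

By (1), $\mathbb E_0\langle A_k,B\rangle^2\le2b_k/k^2$. Outside $\mathcal B$ we have $\mu\ge\delta/8$. On $\mathcal B$, inequality (2) gives $\langle A_k,B\rangle^2/\mu\le b_k$. Using (3), (4) and Lemma A.1,

$$\mathbb E_1(z_{k-1}-z_k)^2\le\frac2\delta\Big(\frac{16}{\delta k^2}+\Pr\nolimits_0(\mathcal B)\Big)b_k\le\frac{Cb_k}{k^2}.\tag{5}$$

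*Growth of $b_k$.* Since $A_{k-1}=R^TA_kR$,

$$b_{k-1}=\operatorname{tr}(A_kMA_kM)=b_k-\frac{2\operatorname{tr}(A_k^2B)}\mu+\frac{\operatorname{tr}(A_kBA_kB)}{\mu^2}.$$

The middle term has mean zero under $\mathbb E_1$. Write $A_k=A^\circ+(z_k/k)I_k$, where $A^\circ$ is traceless and $\|A^\circ\|_F^2\le b_k$. By (2),

$$\frac{|\operatorname{tr}(A_kBA_kB)|}\mu\le\frac{|\operatorname{tr}(A^\circ BA^\circ B)|}\mu+\frac{2|z_k|\sqrt{b_k}}k+\frac{z_k^2}{k^2}.$$

On $\mathcal B$, the first term on the right is at most $b_k$, again by (2). Outside $\mathcal B$, we use $\mu\ge\delta/8$ and Lemma A.2. This gives

$$\mathbb E_1b_{k-1}\le b_k+C\Big(\frac{\sqrt d}{k^2}b_k+\frac{|z_k|\sqrt{b_k}}k+\frac{z_k^2}{k^2}\Big).\tag{6}$$

*Combining the bounds.* Let $\beta_k=\max_{k\le j\le N}\mathbb Eb_j$. Orthogonality of martingale increments and (5) imply

$$\mathbb Ez_k^2\le C\beta_k\sum_{j>k}j^{-2}\le C\beta_k/k .$$

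Take expectations in (6) and apply Cauchy–Schwarz. We obtain

$$\beta_{k-1}\le\beta_k\big(1+C\sqrt d\,k^{-2}+Ck^{-3/2}\big).$$

The product of these factors over $k>n$ is at most $\exp(C\sqrt d/n+C/\sqrt n)$, which is bounded. Therefore $\beta_n\le C\|A\|_F^2$, and $\mathbb Ez_n^2\le C\|A\|_F^2/n$. ∎

### A.3 Concentration

**Proof of (d).** Let $A\succeq0$ be nonzero, and define $A_k$ and $z_k$ as above, now without projecting $A$. Then $\|A_k\|_F\le z_k$. Put $Q=\mathcal P(A_k)/z_k$, with $Q=0$ if $z_k=0$. The matrix $Q$ is traceless, $\|Q\|_F\le1$, and

$$z_{k-1}=z_k(1+\xi_k),\qquad\xi_k=-x^TQx/\mu,\qquad\mathbb E_1\xi_k=0 .$$

For a standard Gaussian $g\in\mathbb R^k$, the Hanson–Wright inequality [22, Theorem 6.2.1] gives $\mathbb E|g^TQg|^p\le(Cp)^p$ for $p\ge1$. The length and direction of $g$ are independent, and $\mathbb E\|g\|^{2p}\ge k^p$. Hence

$$\mathbb E_0|x^TQx|^p\le(Cp/k)^p,\qquad\Pr\nolimits_0(|x^TQx|>s)\le Ce^{-cks}.$$

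Let $\mathcal E_k$ be the event that $\mathcal B$ fails and $|x^TQx|\le\delta/16$. On this event $|\xi_k|\le1/2$. The accepted law has density at most $2/\delta$ with respect to the uniform law. Thus $\mathcal E_k^c$ has probability at most $Ce^{-ck}$ under both laws.

Define $\zeta_k=\log(1+\xi_k)$ on $\mathcal E_k$, and $\zeta_k=0$ elsewhere. Then $|\zeta_k|\le(16/\delta)|x^TQx|$, so $\mathbb E_1|\zeta_k|^p\le(Cp/k)^p$. Moreover,

$$|\mathbb E_1\zeta_k|\le\mathbb E_1[\xi_k^2\mathbf 1_{\mathcal E_k}]+\mathbb E_1[|\xi_k|\mathbf 1_{\mathcal E_k^c}]\le\frac C{k^2}+\frac2\delta\Pr\nolimits_0(\mathcal E_k^c)\le\frac C{k^2}.$$

Here the second term was bounded using (4) and $|x^TQx|\le1$.

Expanding the exponential gives

$$\mathbb E_1e^{s\zeta_k}\le\exp\big(C(|s|+s^2)/k^2\big)\qquad\text{for }|s|\le ck .$$

This holds conditionally on all earlier steps. Therefore

$$\mathbb E\exp\Big(s\sum_{k>n}\zeta_k\Big)\le Ce^{Cs^2/n}\qquad\text{for }|s|\le cn .$$

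Chernoff's bound, with $s$ a small multiple of $\pm\varepsilon n$, yields $\Pr(|\sum_k\zeta_k|>\varepsilon/2)\le Ce^{-c\varepsilon^2n}$. Some $\mathcal E_k$ fails with probability at most $Ce^{-cn}$. Outside these two events,

$$\langle A,Y\rangle/\operatorname{tr}A=\exp\Big(\sum_k\zeta_k\Big)\in[1-\varepsilon,1+\varepsilon].\qquad∎$$

## B Bounds on the Weighted Discrepancy

### B.1 Upper Bound

Let $E_j$ be orthonormal eigenvectors of $\tilde H$ with eigenvalues $h_j$. Take $Y$ from Theorem 3.2 and put $\hat W=UYV^T$. This is a shard, and part (c) gives

$$\mathcal L_H(\hat W)=\sum_jh_j\operatorname{Var}\langle E_j,Y\rangle\le\frac{C_\delta}n\sum_jh_j\min_{S\in\mathcal S}\|E_j-S\|_F^2 .\tag{7}$$

Choosing $\mathcal S=\operatorname{span}(I_N,E_1,\dots,E_{d-1})$ proves Theorem 3.1(i). ∎

### B.2 Lower Bound

Let $U^+$ and $V^+$ be the Moore–Penrose left inverses of $U$ and $V$. For a weight matrix $X$, let $\Sigma(X)$ be the symmetric part of $U^+X(V^+)^T$. Then $\Sigma(USV^T)=S$ for $S\in\mathbb S^N$, and $\Sigma(W)=I_N$. For any orthonormal basis $(E_j)$ of $\mathbb S^N$, the form

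$$\langle\Delta,H\Delta\rangle=\sum_jh_j\langle E_j,\Sigma(\Delta)\rangle^2\tag{8}$$

therefore has scaled spectrum $(h_j)$.

Let $\Sigma_m(X)$ be the leading $m\times m$ block of $\Sigma(X)$, where $m>n$. Suppose $\operatorname{rank}X\le n$. The quadratic form of $\Sigma_m(X)$ vanishes on the kernel of the corresponding block of $U^+X(V^+)^T$. This kernel has dimension at least $m-n$, so $\Sigma_m(X)$ has at most $n$ positive eigenvalues. It follows that

$$\|\Sigma_m(X)\|_F^2\ge\frac{(\operatorname{tr}\Sigma_m(X))_+^2}n,\qquad\|\Sigma_m(X)-I_m\|_F^2\ge m-n .\tag{9}$$

For a shard, $\mathbb E\Sigma_m(\hat W)=I_m$. Jensen's inequality then gives, for every $m\le N$,

$$\mathbb E\|\Sigma_m(\hat W)-I_m\|_F^2\ge\psi(m):=\frac{m(m-n)_+}n .\tag{10}$$

Put $s_m=m(m+1)/2$. Order the standard orthonormal basis of $\mathbb S^N$ so that its first $s_m$ elements span the leading $m\times m$ block, for every $m$. With this basis in (8),

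$$\langle\Delta,H\Delta\rangle\ge\sum_{m=1}^N(h_{s_m}-h_{s_{m+1}})\|\Sigma_m(\Delta)\|_F^2 .\tag{11}$$

Indeed, for $s_{m-1}<j\le s_m$, the right-hand side gives the $j$-th coordinate the weight $h_{s_m}\le h_j$.

Insert (10) and sum by parts:

$$\mathcal L_H(\hat W)\ge\sum_{m=n+1}^Nh_{s_m}\frac{2m-1-n}n\ge\frac2{3n}\sum_{m=n+1}^N(m+1)h_{s_m}\ge\frac2{3n}\sum_{j\ge s_{n+1}}h_j .$$

We used $2m-1-n\ge m\ge\frac23(m+1)$ and $s_{m+1}-s_m=m+1$. Since $s_{n+1}=D_n+1$, this proves Theorem 3.1(ii). ∎

### B.3 Keeping the Leading Terms

**Lemma B.1.** *Let $a_1\ge\dots\ge a_N\ge0$ and $1\le r<N$. Put $T=\sum_{i>r}a_i$. If $\pi_i\in(0,1]$ and $\sum_i\pi_i\le r$, then*

$$\sum_ia_i^2(\pi_i^{-1}-1)\ge T^2/r .$$

*Proof.* Lowering $a_1,\dots,a_r$ to $b=a_{r+1}$ cannot increase the sum. By Cauchy–Schwarz, the new sum is at least

$$(rb+T)^2/r-rb^2-bT\ge T^2/r .\qquad∎$$

**Proof of Corollary 3.3.** Keep the first $t$ singular terms. Apply Appendix B.1 to the remaining matrix with rank budget $n-t$ and $\delta=1/2$. This is allowed because $\lceil n^2/16\rceil\le D_{\lceil n/2\rceil}/2$.

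Let $J$ be the map $S\mapsto USV^T$ for the remaining matrix. Its operator norm is at most $\lambda_{t+1}$, and its squared Hilbert–Schmidt norm is

$$\sum_{t<i\le j}\lambda_i\lambda_j\le T^2 .$$

Let $H'$ be $H$ with its $d-1$ largest eigenvalues set to zero. The operator $J^*(H-H')J$ is positive semidefinite of rank less than $d$. Hence the eigenvalues of $J^*HJ$ from index $d$ onward sum to at most

$$\operatorname{tr}(J^*H'J)\le\min\Big\{\eta_dT^2,\ \lambda_{t+1}^2\sum_{j\ge d}\eta_j\Big\}.$$

This proves the first bound.

For the same $Y$, apply (7) with the identity in place of $H$. It gives $\mathbb E\|\hat W-W\|_F^2\le CT^2/n$. Lemma B.1 gives $F_t\ge T^2/t$, which proves the second bound. ∎

### B.4 Restricted Strategies

We prove the three parts of Theorem 4.1.

**(i)** In (8), let $E_j=e_je_j^T$ for $j\le N$, and complete the basis arbitrarily. For a sub-sampling shard, put $\pi_j=\Pr(y_j\ne0)$, so that $\sum_j\pi_j\le n$. Since $\mathbb Ey_j=1$, Cauchy–Schwarz gives $\operatorname{Var}y_j\ge\pi_j^{-1}-1$. Thus

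$$\mathcal L_H\ge\sum_{j\le N}h_j(\pi_j^{-1}-1).$$

Apply Lemma B.1 with $a_j=\sqrt{h_j}$ and $r=n$.

**(ii)** Fix the shard, and choose the basis in (8) uniformly at random. By (10) with $m=N$, the average of $\mathcal L_H$ over this choice is at least

$$\frac{\psi(N)}{s_N}\sum_jh_j=\frac{2(N-n)}{n(N+1)}\sum_jh_j\ge\frac2{3n}\sum_jh_j .$$

Some basis therefore attains this lower bound.

**(iii)** Insert the second inequality of (9) into (11) and sum by parts. ∎

## C Non-Quadratic Losses

We prove Theorem 3.4. Consider one layer and omit its index. Put $\tau=\tau_m$, and let $t$ be the number of singular values that are at least $\tau$. Define the compact convex set

$$\mathcal F=\{P\in\mathbb S^{N-t}:\ 0\preceq P\preceq I,\ \operatorname{tr}P=m-t\},$$

with rows and columns indexed by $t+1,\dots,N$. For $P\in\mathcal F$, put

$$X(P)=\sum_{i\le t}\lambda_iu_iv_i^T+\tau\sum_{i,j>t}P_{ij}u_iv_j^T .$$

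The matrix $\Pi=\operatorname{diag}(\lambda_i/\tau)_{i>t}$ belongs to $\mathcal F$, and $X(\Pi)=W$. Also $\|X(P)-W\|_2\le\tau$ for all $P\in\mathcal F$. If $P$ is random with mean $\Pi$, then $\operatorname{tr}P^2\le\operatorname{tr}P$ gives

$$\mathbb E\|X(P)-W\|_F^2\le\tau^2\operatorname{tr}(\Pi-\Pi^2)=F_m .\tag{12}$$

Fix $\gamma>0$. On the product of the sets $\mathcal F$ for all layers, define

$$\Phi(P_1,\dots,P_L)=f\big(X_1(P_1),\dots,X_L(P_L)\big)-\frac12\sum_l(\eta^{(l)}+\gamma)\|X_l(P_l)-W_l\|_F^2 .$$

Minimize $\mathbb E\Phi$ over distributions with mean $(\Pi_1,\dots,\Pi_L)$. The convex hull of the graph of $\Phi$ is compact. By Carathéodory's theorem, there is a minimizer with finite support.

We claim that at each support point, every $P_l$ has at most $n-m+1$ eigenvalues in $(0,1)$. Suppose that some $P_l$ has more. The traceless symmetric matrices supported on the corresponding eigenvectors form a space of dimension at least $D_{n-m+1}$. Small moves in either direction along this space stay in $\mathcal F$.

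By the Courant–Fischer theorem, this space contains an $S\ne0$ along which the second derivative of $f$ is at most $\eta^{(l)}\tau^2\|S\|_F^2$. The second derivative of $\Phi$ along $S$ is then negative. Splitting the support point equally between $P_l+sS$ and $P_l-sS$, for small $s$, preserves the mean and lowers $\mathbb E\Phi$. This contradicts minimality and proves the claim.

If $P_l$ has no eigenvalue in $(0,1)$, then $X_l(P_l)$ has rank $m$. Otherwise at most $m-t-1$ of its eigenvalues equal $1$, and

$$\operatorname{rank}X_l(P_l)\le t+(m-t-1)+(n-m+1)=n .$$

Thus the matrices $\hat W_l=X_l(P_l)$ are shards.

Comparison with the point mass at $(\Pi_1,\dots,\Pi_L)$ gives $\mathbb E\Phi\le f(W_1,\dots,W_L)$. Together with (12), this proves the theorem with $\eta^{(l)}+\gamma$ in place of $\eta^{(l)}$.

Finally, let $\gamma\to0$ along a sequence for which these distributions converge weakly. The underlying set is compact and the rank constraints are closed. The limit therefore retains the means, the rank bounds and both inequalities. ∎
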